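# Limits of hypothesis testing for varying coefficient models in tail index regression with many covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study determines how the number $p$ of covariates limits tests for a zero or constant slope function in varying coefficient tail index regression. The coefficient vector is $s$-Hölder on $[0,1]^q$ in Euclidean norm and need not be sparse. The tails satisfy a Hall condition with exponent $\rho$, and their scale function is bounded above and below but otherwise arbitrary. In mean regression, $p$ imposes no limit when the covariate distribution is known. We prove that it does in tail index regression, even with known standard normal covariates, exact Pareto tails and a nearly constant scale function. For $p=\lfloor n^\nu\rfloor$, the minimax separation in the supremum norm is $n^{-e+o(1)}$, where $e=\min\{(2+1/\rho+q/s)^{-1},\,s(1-\nu)_+/q\}$. For $\nu<1$ and known class parameters, a test combining many thresholds attains this rate under an unknown, well-conditioned sub-Gaussian design. For tests that discard the responses below a threshold $\omega\le n$, the ratio $p/n$ in the lower bound becomes $p\omega/n$.

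*Extreme value theory, Hypothesis testing, Minimax lower bound, Tail index regression, Varying coefficient model*

## 1 Introduction

Large insurance claims and market losses are commonly described by a Pareto-type distribution, $P(Y>y)=y^{-1/\gamma}\mathcal L(y)$, where $\gamma>0$ is the extreme value index and $\mathcal L$ is slowly varying. If $\mathcal L$ approaches a positive constant at the rate $y^{-\rho/\gamma}$, the best rate for estimating $\gamma$ is $n^{-\rho/(2\rho+1)}$ (Hall and Welsh 1984). We call this limiting constant the scale.

Tail index regression lets $\gamma$ depend on covariates and leaves the scale unspecified. Wang and Tsai (2009) took $\log\gamma^{-1}$ to be linear in $X\in\mathbb R^p$. Ma et al. (2019) allowed the coefficients $\theta_j$ to vary with a second covariate $T\in\mathbb R^q$. In that model, Momoki and Yoshida (2022) proposed maximum deviation tests for
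$$
\mathrm H_{0\mathrm Z}:\theta_j(\cdot)\equiv0\qquad\text{and}\qquad \mathrm H_{0\mathrm C}:\theta_j(\cdot)\text{ is constant},
$$
based on the exceedances of one high threshold. They motivate the model by its avoidance of the curse of dimensionality in $X$. They support this by a simulation with $p=10$, and their theory is for fixed $p$.

For growing $p$, Sasaki et al. (2024) obtained inference on a constant coefficient. They assume an exact Pareto tail and a number of nonzero coefficients below the square root of the number of exceedances. Geng et al. (2026) treated a federated sparse model, and Chen and Zhou (2026) a model in which covariates affect only the scale. We know of no minimax testing result for tail index regression with growing $p$ and no sparsity.

More is known in mean regression. If the covariance of $X$ is known and the coefficient vector has bounded norm, one coefficient can be estimated at the rate $n^{-1/2}$ for every $p$ (Bradic et al. 2022, Theorem 1). An unknown covariance creates a barrier, both for coefficients (Bradic et al. 2022) and for the explained variance (Verzelen and Gassiat 2018; Kong and Valiant 2018). Lu (2026) studies coefficients under an unknown covariance when $p$ is proportional to $n$.

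In this study, we show that tail index regression has such a barrier even when the covariate distribution is known exactly. The cause is the scale function, which selects the observations that reach the tail. A scale within $O(1/\log n)$ of a constant can conceal a coefficient of size $(p/n)^{s/q}$, up to an arbitrarily small power of $n$. If $p\ge n^{1+\eta}$, it can conceal a coefficient that is only logarithmically small. We give a test with the matching exponent and bound the further loss caused by using a high threshold.

Several ingredients come from earlier work. Robins and Ritov (1997) showed that an unknown selection probability can obstruct inference when the regression function is also unrestricted; here the regression is linear in $X$. Our construction matches moments, as do Verzelen and Gassiat (2018) and Kong and Valiant (2018). With a known design, however, the unselected covariates are informative and non-Gaussian. We handle them by a decomposition of the Wishart distribution, followed by the erasure comparison of Polyanskiy and Wu (2020). Lemma 2 is in the spirit of the rejection kernels of Brennan et al. (2018). Our estimator adapts the higher-order corrections and hyperbolic truncation of Robins et al. (2008) to a sequence of thresholds. Its pilot uses the log-log least squares regression of Nicolau and Rodrigues (2024).

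Section 2 describes the model and the estimator, and Section 3 gives its rate. Section 4 contains the test and the lower bounds, of which Theorem 3 is the main result. Section 5 applies them to the setting of Momoki and Yoshida (2022). The proofs are in the Appendix.

## 2 Model and method

### 2.1 Varying coefficient model

We observe $n$ independent copies of $(Y,X,T)\in(0,\infty)\times\mathbb R^p\times[0,1]^q$, where $q\ge1$ is fixed and $p\ge1$ may depend on $n$. With $\tilde x=(1,x^\top)^\top$ and $\theta=(\theta_0,\dots,\theta_p)^\top$, the model is
$$
P(Y>y\mid X=x,T=t)=y^{-\alpha(x,t)}\mathcal L(y;x,t),\qquad \log\alpha(x,t)=\tilde x^\top\theta(t).\tag{2.1}
$$
Here $\alpha=1/\gamma$ is the tail index. As $y\to\infty$, $\mathcal L(y;x,t)$ tends to the scale function $c_0(x,t)$.

### 2.2 Multi-threshold estimator

Partition $[0,1]^q$ into cubes of side $h$, and fix a cube $Q$ with lower corner $t_Q$. Let $\phi(t)$ be the vector of monomials in $(t-t_Q)/h$ of degree less than $s$, and put $W=\tilde X\otimes\phi(T)\in\mathbb R^d$. The target is the vector $\beta$ for which $W^\top\beta$ equals $\tilde X^\top$ times the Taylor polynomial of $\theta$ at $t_Q$.

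For $b\in\mathbb R^d$, a level $\ell\ge0$ and a function $g$, define
$$
Z_b=\exp(W^\top b)\log Y,\qquad F_\ell(g)=e^\ell g(Z_b-\ell)\,\mathbf 1(Z_b>\ell).
$$
Besides $g=1$, we use
$$
g_*(v)=-\log\max(v,1/n)-\gamma_{\mathrm E},\qquad g_m(v)=\sum_{k=1}^m\frac1k\sum_{i=0}^k\binom ki\frac{(-v)^i}{i!},
$$
where $\gamma_{\mathrm E}$ is Euler's constant.

Take integers $\ell_0\le L$ and $m$. Let $\mathbb P',\mathbb P'',\mathbb P''',\mathbb P_0,\dots,\mathbb P_m$ denote averages over $m+4$ disjoint subsamples of size $N$ from $Q$. The pilot quantities are
$$
\begin{aligned}
b_1&\in\operatorname{argmin}_b\ \mathbb P'\big[\log\max(Z_b/\ell_0,1)-e^{-\ell_0}W^\top b\big],\\
b_2&=b_1+\mathbb P''[F_{\ell_0}(1)WW^\top]^{-1}\,\mathbb P''[F_{\ell_0}(g_*)W]&&(\text{with }b=b_1),\\
\Omega&=\mathbb P'''[F_{\ell_0}(1)WW^\top]^{-1}&&(\text{with }b=b_2).
\end{aligned}
$$
A quantity that does not exist is set to zero.

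From here on, $b=b_2$. Interpolate the values $F_\ell(g),\dots,F_{\ell+m}(g)$ at the nodes $\ell,\dots,\ell+m$ by a polynomial of degree at most $m$, and let $F^*_\ell(g)$ be its value at $L$. In particular, $F_L^*=F_L$. For $0\le i\le J:=L-\ell_0$ and $1\le k\le m$, put
$$
\hat a_i=\Omega\,\mathbb P_0[F^*_{\ell_0+i}(g_m)W],\qquad \hat A_i^{(k)}=I-\Omega\,\mathbb P_k[F^*_{\ell_0+i}(1)WW^\top].
$$
Write $\hat v_i=\hat a_i-\hat a_{i-1}$ and $\hat D_i^{(k)}=\hat A_i^{(k)}-\hat A_{i-1}^{(k)}$, where terms with index $-1$ are zero. The estimator is
$$
\hat\beta=b_2+\sum_{k=0}^m\ \sum_{i_0+\dots+i_k\le J}\hat D^{(k)}_{i_k}\cdots\hat D^{(1)}_{i_1}\hat v_{i_0}.\tag{2.2}
$$
This is a truncated Neumann series for the least squares solution at level $L$. Matrices are inverted only at the low level $\ell_0$, so $d$ may exceed the number of exceedances at level $L$.

Finally, divide the observations in $Q$ into $\lceil8\log n\rceil$ groups of $m+4$ subsamples, with $N$ as large as possible. Compute (2.2) in each group and take coordinatewise medians. These are the coefficients of the polynomials $\hat\theta_j$ on $Q$.

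### 2.3 Choice of bandwidth and thresholds

Fix $\eta\in(0,1/2)$ and suppose that $p\le n^{1-2\eta}$. Define
$$
r_n=\Big(\frac{\log n}{n}\Big)^{1/(2+1/\rho+q/s)},\qquad \varepsilon_n=\max\Big\{r_n,\Big(\frac{p}{n^{1-\eta}}\Big)^{s/q}\Big\}.
$$
We take
$$
h=1/\lceil\varepsilon_n^{-1/s}\rceil,\qquad L=\lfloor\rho^{-1}\log(1/\varepsilon_n)\rfloor,\qquad \ell_0=\lceil\kappa\log n\rceil,\qquad m=\lceil1/\kappa\rceil.
$$
The constant $\kappa>0$ is small enough that $\max(\varepsilon_n,n^{-\eta/4})\le e^{-(1+\rho)\ell_0}$ for large $n$. It depends only on $\eta,s,q,\rho$.

## 3 Asymptotic properties

### 3.1 Conditions

Fix $s,\rho>0$ and $K\ge3$. We write $|\cdot|$ for Euclidean and operator norms.

- **(C.1)** The density of $T$ lies in $[1/K,K]$. For every unit vector $u$, we have $E[(u^\top\tilde X)^2\mid T]\ge1/K$ and $E[\exp\{(u^\top\tilde X)^2/K^2\}\mid T]\le2$.
- **(C.2)** The partial derivatives of $\theta$ of orders $0,\dots,\lceil s\rceil-1$ have Euclidean norm at most $K$. Those of order $\lceil s\rceil-1$ are Hölder continuous in that norm, with exponent $s-\lceil s\rceil+1$ and constant $K$.
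- **(C.3)** We have $1/K\le c_0\le K$ and $|\mathcal L(y;x,t)-c_0(x,t)|\le Ky^{-\rho\alpha(x,t)}$ for all $y\ge1$.

Condition (C.3) is a uniform Hall condition. It requires no smoothness of $c_0$, whereas Momoki and Yoshida (2022) assume that the joint density is twice differentiable in $t$.

Let $\mathcal P$ be the class of distributions satisfying (2.1) and (C.1)–(C.3). Let $\mathcal P_{\mathrm N}$ be the subclass in which $X\sim N(0,I_p)$ and $T$ is uniform and independent of $X$.

### 3.2 Uniform rate of convergence

**Theorem 1.** *Suppose that $p\le n^{1-2\eta}$. There is a constant $C_*$, depending only on $K,s,q,\rho,\eta$, such that*
$$
\sup_{P\in\mathcal P}P\Big(\max_{0\le j\le p}\|\hat\theta_j-\theta_j\|_\infty>C_*\varepsilon_n\Big)\to0.
$$

The term of $\varepsilon_n$ that contains $p$ does not contain $\rho$. Thus the cost of the dimension and the cost of the Pareto approximation do not multiply.

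## 4 Testing the structure of a coefficient function

### 4.1 Testing method

Fix $j\in\{1,\dots,p\}$. Put $\mathcal D(f)=\|f\|_\infty$ for $\mathrm H_{0\mathrm Z}$ and $\mathcal D(f)=\inf_{C\in\mathbb R}\|f-C\|_\infty$ for $\mathrm H_{0\mathrm C}$. The theorems below hold for both choices. For a class $\mathcal Q$, define
$$
R_n(\varepsilon,\mathcal Q)=\inf_\psi\Big\{\sup_{P\in\mathcal Q:\,\mathcal D(\theta_j)=0}E_P\psi+\sup_{P\in\mathcal Q:\,\mathcal D(\theta_j)\ge\varepsilon}E_P(1-\psi)\Big\},
$$
where $\psi$ ranges over all tests. Our test rejects when $\mathcal D(\hat\theta_j)>C_*\varepsilon_n$. Since $|\mathcal D(\hat\theta_j)-\mathcal D(\theta_j)|\le\|\hat\theta_j-\theta_j\|_\infty$, Theorem 1 gives the following.

**Theorem 2.** *If $p\le n^{1-2\eta}$, both error probabilities of this test at separation $3C_*\varepsilon_n$ tend to zero uniformly over $\mathcal P$. Hence $R_n(3C_*\varepsilon_n,\mathcal P)\to0$.*

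The test is not adaptive: its tuning uses $s$ and $\rho$, and its critical value also uses $K$.

### 4.2 Lower bounds

Define $R_n^\omega$ in the same way as $R_n$, but only over tests based on $(\max(Y_i,\omega),X_i,T_i)_{i\le n}$. These tests see every covariate and the responses above $\omega$. They include every procedure based on the exceedances of a deterministic threshold of at least $\omega$.

**Theorem 3.** *Fix $\eta\in(0,1)$ and put $k=\lceil12/\eta\rceil$. Suppose that $p\ge n^\eta$ and $1\le\omega\le n$, and let*
$$
\underline\varepsilon_n(\omega)=(\log n)^{-3k-5}\min\Big\{1,\Big(\frac{p\,\omega}{n^{1+\eta}}\Big)^{s/q}\Big\}.
$$
*Then*
$$
R_n(\underline\varepsilon_n(1),\mathcal P_{\mathrm N})\to1\qquad\text{and}\qquad R_n^\omega(\underline\varepsilon_n(\omega),\mathcal P_{\mathrm N})\to1.
$$
*The proof uses only distributions for which, uniformly, $\mathcal L(y;x,t)=c_0(x,t)=\frac12+O(1/\log n)$ for all $y\ge1$ and $P(Y>\omega\mid T)\sim1/(2\omega)$.*

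The dependence of $c_0$ on $x$ is essential. If $\mathcal L=c_0$ on $y\ge1$ is free of $x$, then in $\mathcal P_{\mathrm N}$
$$
\theta_j(t)=E[-X_j\log\log Y\mid T=t,\ Y>1],
$$
and the conditional variance is bounded uniformly in $p$. The problem is then an ordinary regression on $T$, in which $p$ plays no role.

For $p<n$, the scale in our construction changes abruptly with $t$. We do not determine the rate under an additional smoothness bound on $c_0$. For $p\ge n^{1+\eta}$ and $\omega=1$, the scale in the construction does not depend on $t$.

The other term of the rate follows from the classical perturbation of a Pareto tail (Hall and Welsh 1984), placed in an unknown cube.

**Theorem 4.** *There is a constant $c_*>0$ such that $R_n(c_*r_n,\mathcal P_{\mathrm N})\to1$ for every sequence $p\ge1$.*

Taking $\eta$ small in Theorems 2 and 3 and using Theorem 4, we obtain the minimax exponent.

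**Corollary 1.** *Let $p=\lfloor n^\nu\rfloor$ with $\nu\ge0$, let $\mathcal Q$ be $\mathcal P$ or $\mathcal P_{\mathrm N}$, and put*
$$
e(\nu)=\min\Big\{\frac1{2+1/\rho+q/s},\ \frac{s(1-\nu)_+}{q}\Big\},\qquad \nu^*=\frac{2+1/\rho}{2+1/\rho+q/s}.
$$
*Then $R_n(n^{-e},\mathcal Q)\to0$ for $0<e<e(\nu)$, and $R_n(n^{-e},\mathcal Q)\to1$ for $e>e(\nu)$. If $\nu<\nu^*$, the minimax separation is $r_n$ up to constant factors.*

If $0<\nu<1$ and $\omega=n^\mu$ with $0<\mu\le1$, Theorem 3 limits the exponent to $s(1-\nu-\mu)_+/q$. For $\nu^*\le\nu<1$, discarding the responses below any polynomially growing threshold therefore loses a power of $n$.

## 5 Application

The second simulation of Momoki and Yoshida (2022) has $q=1$ and $\mathcal L=(1+\delta)/(1+\delta y^{-\alpha})$ with $\delta>0$, so (C.3) holds with $\rho=1$. Its covariates are $X_j=\sqrt{12}\{\Phi(Z_j)-1/2\}$, where $Z$ is Gaussian with covariances $0.5^{|i-j|}$. Gaussian concentration and the projection bound $\operatorname{cov}(X)\succeq(3/\pi)\operatorname{cov}(Z)\succeq I/\pi$ give (C.1) for every $p$, after $T$ is rescaled. We take $s=2$, as in their theory.

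A test that ignores the Pareto approximation bias and aims at separation $n^{-e}$ would use $\omega\ge n^{e/\rho}$ when $\alpha$ is near one. With such a threshold, Theorem 3 forces $e\le(1-\nu)/(q/s+1/\rho)=2(1-\nu)/3$. The exponents over $\mathcal P$ are as follows.

| $\nu$ | $\le4/7$ | $5/7$ | $6/7$ | $13/14$ | $\ge1$ |
|---|---|---|---|---|---|
| Minimax exponent | $2/7$ | $2/7$ | $2/7$ | $1/7$ | $0$ |
| Upper limit when $\omega\ge n^{e/\rho}$ | $2/7$ | $4/21$ | $2/21$ | $1/21$ | $0$ |

The fixed-dimensional exponent can be kept up to $p=n^{6/7}$ and no further. No test with a threshold this high keeps it beyond $p=n^{4/7}$.

## Appendix

The letters $C,c$ denote positive constants depending only on $K,s,q,\rho,\eta$, and $\Lambda$ denotes a factor $C(\log n)^C$. They may change from line to line, and $n$ is large. In the lower bounds we take $j=1$. We fix a smooth function $\varphi\ge0$, supported in $(0,1)^q$, with maximum one.

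### Proof of Theorem 1

By Chernoff's inequality, every cube contains at least $nh^q/(2K)$ observations with probability tending to one. Condition on cube memberships with this property, and work in one cube. Then $N\ge cnh^q/\log n$. With $\tau=e^{-\ell_0}$ and $\delta=e^{-\rho\ell_0}$, Section 2.3 gives $\ell_0\le L\le\log n$, $\Lambda\delta\to0$ and
$$
h^s\le\varepsilon_n\le\tau\delta,\qquad \frac dN\le(\tau\delta)^2,\qquad \delta^m\le e^{-\rho L},\qquad e^{-\rho L}+\Big(\frac{e^L}N\Big)^{1/2}\le C\varepsilon_n.\tag{A.1}
$$

By (C.1) and the linear independence of the monomials, $W$ has sub-Gaussian norm at most $C$ and $E[WW^\top]\succeq cI$. By (C.2), $\varrho=\log\alpha-W^\top\beta$ has sub-Gaussian norm at most $Ch^s$. For random variables $R,F$ and unit vectors $u,u'$, the Cauchy–Schwarz inequality gives
$$
\begin{gathered}
|E[RW]|+|E[RWW^\top]|\le C\|R\|_{L^2},\\
E\big[F^2(u^\top W)^2\{1+(u'^\top W)^2\}\big]\le C\big\|E[F^2\mid X,T]\big\|_{L^2}.
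\end{gathered}\tag{A.2}
$$
Put $S(u)=P(\alpha\log Y>u\mid X,T)$. Then $|S(u)-c_0e^{-u}|\le Ke^{-(1+\rho)u}$ for $u\ge0$.

*Step 1 (conditional moments).* Fix $b$ with $|b-\beta|\le C/\log n$, and let $0\le\ell\le L+m$. Put
$$
\Delta=W^\top(\beta-b)+\varrho,\qquad \lambda=e^\Delta,\qquad \pi_\ell=c_0e^{-\ell(\lambda-1)}.
$$
We have $1-\lambda\le|\Delta|$, and every fixed moment of $\exp(|\Delta|\log n)$ is bounded. Integration by parts yields
$$
E[F_\ell(g)\mid X,T]=e^\ell\Big\{g(0)S(\lambda\ell)+\int_0^\infty g'(v)S(\lambda\ell+\lambda v)\,dv\Big\}.
$$
This differs from $\pi_\ell\int_0^\infty g(v)\lambda e^{-\lambda v}dv$ by at most
$$
Ke^{-\rho\ell+(1+\rho)\ell|\Delta|}\,\mathcal N(g),\qquad\text{where }\ \mathcal N(g)=|g(0)|+\int_0^\infty|g'(v)|e^{-\lambda v}dv.
$$
Both $\mathcal N(g)$ and $\mathcal N(g^2)$ are at most $Ce^{C|\Delta|}$ for $g=1,g_m$, and at most $\Lambda e^{|\Delta|}$ for $g=g_*$.

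The integral of $g_*$ against $\lambda e^{-\lambda v}$ is within $\lambda/n$ of $\Delta$. That of $g_m$ equals $\sum_{k\le m}(1-e^{-\Delta})^k/k$. This sum has derivative $1-(1-e^{-\Delta})^m$ in $\Delta$, so it is within $|\Delta|^{m+1}e^{m|\Delta|}$ of $\Delta$. With remainders measured in $L^2$, we conclude that
$$
\begin{aligned}
E[F_\ell(1)\mid X,T]&=\pi_\ell+O(e^{-\rho\ell}),\\
E[F_\ell(g_*)\mid X,T]&=\pi_\ell\Delta+O(\Lambda e^{-\rho\ell}+1/n),\\
E[F_\ell(g_m)\mid X,T]&=\pi_\ell\Delta+O\big(e^{-\rho\ell}+(|b-\beta|+h^s)^{m+1}\big).
\end{aligned}\tag{A.3}
$$
Since $F_\ell(g)^2=e^\ell F_\ell(g^2)$, the $L^2$ norm of $E[F_\ell(g)^2\mid X,T]$ is at most $Ce^\ell$ for $g=1,g_m$ and at most $\Lambda e^\ell$ for $g=g_*$.

Let $\Sigma_\ell=E[\pi_\ell WW^\top]$. By (A.2),
$$
|\Sigma_\ell|\le C,\qquad E[\pi_\ell\Delta W]=\Sigma_\ell(\beta-b)+O(h^s).\tag{A.4}
$$
Also $\Sigma_\ell\succeq cI$. Indeed, for a large constant $M$, the event $|\Delta|\log n>M$ carries at most half of $E(u^\top W)^2$ for every $u$, and $\pi_\ell$ is bounded below off this event.

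*Step 2 (pilot estimators).* The loss defining $b_1$ is convex and 1-Lipschitz in $W^\top b$. Its conditional mean at $b$, minus that at $\beta$, is $\Psi(W^\top(b-\beta)-\varrho)-\Psi(-\varrho)$, where
$$
\Psi(z)=\int_0^z\{S(\ell_0e^{-v})-\tau\}\,dv.
$$
For $z_0=\log(4K)/\ell_0$, we have $2\tau\le S(\ell_0e^{-z_0})\le C\tau$ and $S(\ell_0e^{z_0})\le\tau/2$. Monotonicity of $S$ gives $\Psi(z)\ge\tau(|z|/2-C/\ell_0)$. The second and fourth moment bounds on $W$ give $E|u^\top W|\ge c|u|$.

Hence, on the sphere $|b-\beta|=r:=C_1/\ell_0$ with $C_1$ large, the expected excess loss is at least $c\tau r$. By symmetrization and contraction, the expected uniform deviation of the empirical excess loss on this sphere is at most $Cr\sqrt{d/N}\le Cr\tau\delta$. Convexity now shows that, with probability tending to one, $b_1$ exists and $|b_1-\beta|\le r$.

We use the following standard bound (Vershynin 2012, Theorem 5.39 and Remark 5.40). For $N\ge d+x$ independent copies of a vector in $\mathbb R^d$ with sub-Gaussian norm at most $K'$, the sample second moment matrix is within $CK'^2\sqrt{(d+x)/N}$ of its mean with probability at least $1-2e^{-x}$.

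Take $K'^2=Ce^{\ell_0}$ and $x=\log n$. By (A.1)–(A.3), each matrix inverted in Section 2.2 is within $\Lambda\delta$ of the corresponding $\Sigma_{\ell_0}$. The total variance of $\mathbb P''[F_{\ell_0}(g_*)W]$ is at most $\Lambda de^{\ell_0}/N\le\Lambda\delta^2$. Thus (A.3) and (A.4) give $|b_2-\beta|\le\Lambda\delta$ with probability tending to one.

For $b=b_2$, the $i$th derivative of $\ell\mapsto\pi_\ell$ is bounded on $[0,L+m]$ by $K|\lambda-1|^ie^{(L+m)|\Delta|}$. This bound has $L^4$ norm at most $\Lambda\delta^i$ for $i\le m+1$. In particular, $|\Sigma_L-\Sigma_{\ell_0}|\le\Lambda\delta$. With probability tending to one, therefore,
$$
|b_2-\beta|\le\Lambda\delta,\qquad|\Omega|\le C,\qquad|I-\Omega\Sigma_L|\le\Lambda\delta.\tag{A.5}
$$
We condition on pilot subsamples satisfying (A.5).

*Step 3 (bias).* The interpolation weights defining $F^*_\ell$ are bounded by $\Lambda$. By the derivative bound above, the interpolation errors for $\pi_\ell$ and $\pi_\ell\Delta$ are at most $\Lambda\delta^{m+1}\le e^{-\rho L}$ in $L^2$. Hence $F_\ell^*(1)$ and $F^*_\ell(g_m)$ have conditional means $\pi_L$ and $\pi_L\Delta$, with $L^2$ errors at most $\Lambda e^{-\rho\ell}$. At $\ell=L$, the errors are at most $Ce^{-\rho L}$.

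Put $\bar\Sigma=E[F_L(1)WW^\top]$, $\bar\mu=E[F_L(g_m)W]$, $D_i=E\hat D_i^{(k)}$ and $v_i=E\hat v_i$. From (A.2), (A.4) and (A.5),
$$
\bar\Sigma^{-1}\bar\mu=\beta-b_2+O(\varepsilon_n),\qquad |D_i|+|v_i|\le\Lambda\delta e^{-\rho i}.\tag{A.6}
$$
The factors of each product in (2.2) are independent. If all indices ranged freely over $0,\dots,J$, the mean of the double sum would be
$$
\sum_{k=0}^m(I-\Omega\bar\Sigma)^k\Omega\bar\mu=\{I-(I-\Omega\bar\Sigma)^{m+1}\}\bar\Sigma^{-1}\bar\mu=\beta-b_2+O(\varepsilon_n).
$$
At most $\Lambda$ terms are omitted in (2.2). Each has $k\ge1$ and, by (A.6), a mean of norm at most $\Lambda\delta^2e^{-\rho J}=\Lambda\delta e^{-\rho L}$. Thus $|E\hat\beta-\beta|\le C\varepsilon_n$.

*Step 4 (variance).* For deterministic unit vectors $u,u'$, Step 1 and (A.2) give
$$
\operatorname{var}(u^\top\hat v_i)+\operatorname{var}(u^\top\hat D_i^{(k)}u')\le\Lambda e^{\ell_0+i}/N.\tag{A.7}
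$$
Summing over an orthonormal basis of vectors $u'$, and using (A.1) and (A.6), we obtain
$$
E|u^\top\hat D_i^{(k)}|^2\le\Lambda\delta^2e^i.\tag{A.8}
$$

A product in (2.2) minus its mean is a telescoping sum of $k+1$ terms. In each term, one factor is centered, those to its left are random, and those to its right are replaced by their means. Multiply on the left by $u^\top$. By independence, we may apply (A.8) successively to the left factors, (A.7) to the centered factor and (A.6) to the right factors. The second moment of the term is at most
$$
\Lambda\delta^{2k}e^{\ell_0+i_0+\dots+i_k}/N\le\Lambda\delta^{2k}e^L/N.
$$
All terms with $k\ge1$ together thus have variance $o(e^L/N)$. The terms with $k=0$ sum to $u^\top\Omega\,\mathbb P_0[F_L(g_m)W]$, which has variance at most $Ce^L/N\le C\varepsilon_n^2$.

Removing the conditioning on the pilots, we find that each coordinate of $\hat\beta$ has error at most $C\varepsilon_n$ with probability at least $3/4$. By Hoeffding's inequality, its median over the groups violates this bound with probability at most $1/n$. There are $dh^{-q}\le Cn^{1-\eta}$ coordinates over all cubes. A union bound and Taylor's theorem finish the proof. ∎

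### Lemmas for Theorem 3

Let $\mathcal W_N(f)$ denote the distribution of $ZZ^\top$, where $Z$ is an $N\times f$ matrix of independent standard normal variables. The first lemma is a matrix analogue of the self-decomposability of the gamma distribution.

**Lemma 1.** *Let $r,f$ be positive integers with $f\ge2r+N$, and let $S_0\sim\mathcal W_N(2r)$. There is an independent positive semidefinite random matrix $S_1$ such that $S_0/4+S_1\sim\mathcal W_N(f)$.*

*Proof.* For $\Theta\succeq0$, put $A=I+2\Theta$ and $a=f/2-r$. The Laplace transform required of $S_1$ is
$$
\det(I+2\Theta)^{-f/2}\det(I+\Theta/2)^r=4^{-Nr}(\det A)^{-a}\det(I+3A^{-1})^r.\tag{A.9}
$$
Let $C_\lambda$ be the zonal polynomial of a partition $\lambda$ with at most $N$ parts. It is positive on positive definite matrices. Put $(x)_\lambda=\prod_i\prod_{l=0}^{\lambda_i-1}\{x-(i-1)/2+l\}$. By Muirhead (1982, Corollary 7.3.5 and Theorem 7.2.7), since $a>(N-1)/2$,
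$$
\det(I+3A^{-1})^r=\sum_\lambda\frac{(-3)^{|\lambda|}(-r)_\lambda}{|\lambda|!}C_\lambda(A^{-1}),
$$
$$
(\det A)^{-a}C_\lambda(A^{-1})=\frac1{(a)_\lambda\Gamma_N(a)}\int_{S\succ0}e^{-\operatorname{tr}(AS)}(\det S)^{a-(N+1)/2}C_\lambda(S)\,dS,
$$
where $\Gamma_N$ is the multivariate gamma function.

If $\lambda_1>r$, then $(-r)_\lambda=0$. Otherwise all $|\lambda|$ factors of $(-r)_\lambda$ are negative. The first formula is therefore a polynomial identity with nonnegative coefficients. Since $(a)_\lambda>0$, the second shows that (A.9) is the Laplace transform of a positive measure. Setting $\Theta=0$ shows that its mass is one. ∎

**Lemma 2.** *Let $M\to\infty$ and $0\le\epsilon=o(M^{-2})$. There is a Markov kernel, depending only on $\epsilon$ and $M$, with the following property. For every $|\zeta|\le M$, it maps $N(\zeta,1)$ to within total variation $Ce^{-M}$ of the exponential distribution with rate $e^{\epsilon\zeta}$.*

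*Proof.* The function $f(v,z)=\exp(\epsilon z-ve^{\epsilon z})$ is entire in $z$. Uniformly for $0\le v\le M$ and complex $|z|\le2M$, we have $e^vf(v,z)=1+o(1)$. On this set, $\operatorname{Re}f>0$ and
$$
\Big|\int_0^Mf(v,z)\,dv-1\Big|=|\exp(-Me^{\epsilon z})|\le2e^{-M}.
$$
Let $\xi,\xi'$ be independent standard normal variables. For each real $y$,
$$
\mathcal K(v\mid y)=(1+2e^{-M})^{-1}E\big[\operatorname{Re}f(v,y+\mathrm i\xi')\,\mathbf 1(|y+\mathrm i\xi'|\le2M)\big]
$$
is therefore a subprobability density on $[0,M]$. Put the missing mass at $v=1$.

Average over $y=\zeta+\xi$, keeping only the event $|\xi+\mathrm i\xi'|\le M$. The mean value property on circles gives
$$
E\,\mathcal K(v\mid\zeta+\xi)\ge(1+2e^{-M})^{-1}(1-e^{-M^2/2})f(v,\zeta),\qquad 0\le v\le M.
$$
Since $f(\cdot,\zeta)$ is the target density, the claim follows. ∎

We now describe the selection mechanism. Let $\eta,k,p$ be as in Theorem 3, and put $a=(\log n)^{-3}$. Let $\Gamma$ be the tridiagonal matrix, indexed by $0,\dots,k$, with diagonal entries $1-2a$ and adjacent entries $a$. Then $(1-4a)I\preceq\Gamma\preceq I$. For $w=\Gamma^{-1}e_k$, the cofactor formula gives $w_0=(-a)^k/\det\Gamma$. Hence
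$$
|w_0|\ge a^k,\qquad|w|\le2.\tag{A.10}
$$

Let $U$ be a uniformly distributed $(p-1)\times k$ matrix with orthonormal columns. For an independent $X=(X_1,X_{-1})\sim N(0,I_p)$, put $G=(X_1,U^\top X_{-1})\in\mathbb R^{k+1}$. Write $\mathsf n_\Sigma$ for the density of $N(0,\Sigma)$. For a sign $\sigma\in\{-1,1\}$, generate $B\in\{0,1\}$ and $V$ by
$$
P(B=1\mid X,U)=\frac{\mathsf n_\Gamma(G)}{2\,\mathsf n_I(G)},\qquad V=B(\sigma w^\top G+\xi),
$$
where $\xi$ is an independent standard normal variable. The displayed probability is at most $(\det\Gamma)^{-1/2}/2<1$.

**Lemma 3.** *Let $\bar p=\min(p,n^2)$ and $N=\lceil\bar p\,n^{-\eta/2}\rceil$. Let $P_\sigma$ be the joint distribution of $N$ copies of $(X,B,V)$ that are independent given $U$, with $U$ unobserved. Then $\mathrm{TV}(P_1,P_{-1})\to0$.*

*Proof.* Write $O=(X_1,B,V)$. The subscript $i$ refers to the $i$th copy.

*Step 1 (a Gaussian component).* We have $P(B=1)=1/2$. Given $B=1$, the vector $(G,V)$ is centered Gaussian with the tridiagonal covariance matrix
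$$
\begin{pmatrix}\Gamma&\sigma e_k\\ \sigma e_k^\top&1+w_k\end{pmatrix}.
$$
Subtract $1/4$ from the diagonal entries $1,\dots,k$. The result is still positive definite, because $\Gamma\to I$ and $w_k\to1$.

Given $B=0$, the density of $G$ is $2\mathsf n_I-\mathsf n_\Gamma$. Put $\Pi=\operatorname{diag}(0,1,\dots,1)/4$. Then $2\mathsf n_{I-\Pi}-\mathsf n_{\Gamma-\Pi}$ is also a density, because $\Gamma-\Pi\preceq I-\Pi$ and the ratio of their determinants tends to one.

In distribution, therefore,
$$
(G_1,\dots,G_k)=H+Z'/2,
$$
where $Z'\sim N(0,I_k)$ is independent of $(O,H)$, and $H$ has sub-Gaussian norm at most $C$. Given $B$, the distribution of $(X_1,H,V)$ is a linear combination of centered Gaussian distributions with tridiagonal covariances. The sign $\sigma$ occurs only in the covariance of $H_k$ and $V$. Deleting any one coordinate $H_l$ cuts the chain of covariances. Thus, for every $l\in\{1,\dots,k\}$,
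$$
(O,H_{<l},H_{>l})\text{ under }\sigma=-1\quad\overset{d}{=}\quad(O,H_{<l},-H_{>l})\text{ under }\sigma=1.\tag{A.11}
$$

*Step 2 (reduction to additive noise).* Stack the copies of $X_{-1}$, $(G_1,\dots,G_k)$, $H$ and $Z'$ as the rows of $\mathbf X$, $\mathbf G$, $\mathbf H$ and $\mathbf Z'$. The distribution $P_\sigma$ is invariant under right multiplication of $\mathbf X$ by orthogonal matrices. Hence $(O_i)_{i\le N}$ and
$$
\mathbf X\mathbf X^\top=\mathbf G\mathbf G^\top+S\tag{A.12}
$$
are sufficient for $\sigma$. Here $S\sim\mathcal W_N(p-1-k)$ is independent of $\mathbf G$ and the $O_i$.

Choose an integer $d\in[\bar p/4,\bar p/2]$ with $d-k$ even, so that $N/d\le Cn^{-\eta/2}$. Let $u_1,\dots,u_d$ be independent and uniform on $\{-1,1\}^k$. Consider the experiment that reveals the $O_i$ and
$$
\Xi_{ij}=2H_i^\top u_j/\sqrt d+Z_{ij},\qquad i\le N,\ j\le d,\tag{A.13}
$$
with independent standard normal $Z_{ij}$. Put $R=(d^{-1}\sum_ju_ju_j^\top)^{1/2}$. After a rotation of the columns, $\Xi\Xi^\top$ is distributed, jointly with the $O_i$, as
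$$
(2\mathbf HR+\mathbf Z')(2\mathbf HR+\mathbf Z')^\top+S_0,
$$
where $S_0\sim\mathcal W_N(d-k)$ is independent of the rest.

Replacing $R$ by $I$ costs Kullback–Leibler divergence at most
$$
2E\|\mathbf H(R-I)\|_F^2\le CN\,E\|R^2-I\|_F^2\le CN/d\to0.
$$
After this replacement, $\Xi\Xi^\top/4=\mathbf G\mathbf G^\top+S_0/4$. Since $p-1\ge d+N$, Lemma 1 turns this into (A.12) by adding independent noise. It therefore suffices to show that the two signs are asymptotically indistinguishable in (A.13).

*Step 3 (reduction to erasures).* Put $\mu=2\log n/\sqrt d$. Given all $O_i,H_i,u_j$, draw independent signs $A_{ij}$ whose means are $H_i^\top u_j/\log n$, clipped to $[-1,1]$. The probability that any clipping occurs is at most $CNd\,e^{-c\log^2n}\to0$.

Without clipping, $\upsilon=\mu A_{ij}-2H_i^\top u_j/\sqrt d$ has conditional mean zero and $|\upsilon|\le2\mu$. The conditional $\chi^2$ divergence of $\mu A_{ij}+Z_{ij}$ from $\Xi_{ij}$ is $Ee^{\upsilon\upsilon'}-1\le16\mu^4$, where $\upsilon'$ is an independent copy. Since $Nd\mu^4\to0$, we may replace every $\Xi_{ij}$ by $\mu A_{ij}+Z_{ij}$.

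Let $\sigma$ be uniform, and write $\mathrm I$ for mutual information. If $A$ is a sign and the standard normal variable $Z$ is independent of $(\sigma,A)$, then
$$
\mathrm I(\sigma;\mu A+Z)\le\mu^2\,\mathrm I(\sigma;A),\tag{A.14}
$$
whatever the joint distribution of $(\sigma,A)$. To see this, let $f_\pm$ be the densities of $N(\pm\mu,1)$, and let $\iota(x)=\mathrm I(A;\mu A+Z)$ when $P(A=1)=x$. By Cauchy–Schwarz,
$$
-\iota''(x)=\int\frac{(f_+-f_-)^2}{xf_++(1-x)f_-}\le\frac{\int(\sqrt{f_+}-\sqrt{f_-})^2}{x(1-x)}\le\frac{\mu^2}{x(1-x)}.
$$
Hence $\mu^2$ times the binary entropy, minus $\iota$, is concave. Jensen's inequality gives (A.14).

The right side of (A.14) is the information obtained by revealing $A$ with probability $\mu^2$ and erasing it otherwise. Apply (A.14) to one entry at a time, conditionally on all the other observations. By the chain rule, the information about $\sigma$ is at most that in the following experiment. We observe all the $O_i$, an independent bipartite graph on $N$ rows and $d$ columns with edge probability $\mu^2$, and the signs $A_{ij}$ on its edges.

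For a uniform sign, $\mathrm{TV}^2/2\le\mathrm I\le\mathrm{TV}$. It remains to show that the total variation between the two signs tends to zero in this last experiment.

*Step 4 (small components).* If column $j$ has degree one, the symmetry of $u_j$ makes its revealed sign a fair coin, independent of all other observations. Delete all columns of degree at most one.

Suppose that a remaining component has at least $k$ edges. Then it contains a connected subgraph with $e\in\{k,k+1\}$ edges in which every column has degree at least two. To find one, start from a row and repeatedly add an adjacent edge. Whenever this introduces a new column, add a second edge at that column as well.

There are boundedly many shapes of such subgraphs. A shape with $r$ rows and $r'$ columns has expected count at most
$$
N^rd^{r'}\mu^{2e}\le\Lambda(N/d)^rd^{\,r+r'-e}.
$$
If $r+r'\le e$, this is at most $\Lambda N/d$. Otherwise $r+r'=e+1$, and $r'\le e/2$ gives $r-1\ge k/2$. The expected count is then at most $\Lambda N(N/d)^{k/2}\le\Lambda n^{2-k\eta/4}\le\Lambda/n$. With probability tending to one, every remaining component thus has fewer than $k$ edges.

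*Step 5 (no information in a small component).* Fix such a graph. Given $\sigma$, its components are independent. Any function of the observations in one component that is bounded by one is a sum of at most $2^k$ terms $\chi\prod_{(i,j)\in\mathcal E}A_{ij}$. Here $\mathcal E$ is a set of edges of the component, and $\chi$ is a function of its $O_i$ with $|\chi|\le1$.

By Cauchy–Schwarz, ignoring the clipping changes the expectation of such a term by at most $Ce^{-c\log^2n}$. Up to this error, the expectation is
$$
(\log n)^{-|\mathcal E|}\sum_{l:\,\mathcal E\to\{1,\dots,k\}}E_\sigma\Big[\chi\prod_{(i,j)\in\mathcal E}H_{i,l(i,j)}\Big]\,E\Big[\prod_{(i,j)\in\mathcal E}u_{j,l(i,j)}\Big].
$$
Because $|\mathcal E|<k$, each map $l$ misses some value $l_0$. By (A.11), changing $\sigma$ multiplies the first expectation by $(-1)^z$, where $z$ is the number of edges with $l(i,j)>l_0$. If $z$ is odd, the second expectation is zero. The sum therefore does not depend on $\sigma$.

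Adding over at most $N$ components bounds the total variation, given the graph, by $CNe^{-c\log^2n}\to0$. ∎

### Proof of Theorem 3

Define $h$ by $h^q=\min\{1,p\omega/n^{1+\eta}\}$. Put $Q=[0,h]^q$ and $\epsilon(t)=h^s(\log n)^{-5}\varphi(t/h)$. For each $U$ and $\sigma$, regard $G$ as a linear function of $x$ and set
$$
\log\alpha(x,t)=\epsilon(t)\zeta(x),\qquad\zeta(x)=w_0x_1+\sigma w^\top G.
$$
The coefficient vector of $\zeta$ has norm at most four, so (C.2) holds. Moreover, $\theta_1=(1+\sigma)w_0\epsilon$. For $\sigma=-1$, both null hypotheses hold. For $\sigma=1$, (A.10) gives $\mathcal D(\theta_1)\ge a^kh^s(\log n)^{-5}=\underline\varepsilon_n(\omega)$.

Define
$$
c_0(x,t)=\frac{\mathsf n_\Gamma(G)}{2\,\mathsf n_I(G)}\,\omega^{\alpha(x,t)-1}\quad\text{if }t\in Q\text{ and }|G|\le\log n,
$$
and $c_0=1/2$ otherwise. On the first set,
$$
|\log(2c_0)|\le Ca\log^2n+C\epsilon(t)\log^2n\le C/\log n.
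$$
Let $P(Y>y\mid x,t)=c_0y^{-\alpha}$ for $y\ge1$, and spread the remaining mass uniformly on $(0,1)$. With standard normal $X$ and independent uniform $T$, this distribution belongs to $\mathcal P_{\mathrm N}$. Since $P(|G|>\log n)=o(1/n)$, it has the properties listed in the theorem.

Draw $U$ uniformly. We generate the sample $(\max(Y_i,\omega),X_i,T_i)_{i\le n}$ from the data of Lemma 3, without using $U$ or $\sigma$. For each observation, first draw $T$. If $T\notin Q$, the conditional distribution does not involve $U$ or $\sigma$, and we draw from it directly. If $T\in Q$, proceed as follows.

- With probability $1-1/\omega$, draw a new $X\sim N(0,I_p)$ and record the response $\omega$.
- With probability $1/\omega$, take the next unused copy of $(X,B,V)$. If $B=0$, record the response $\omega$. If $B=1$, apply Lemma 2 to $w_0X_1+V=\zeta(X)+\xi$, with $\epsilon=\epsilon(T)$ and $M=\log^2n$. Record $\omega e^v$, where $v$ is the output.

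For $t\in Q$ and $|G|\le\log n$, the model has $P(Y>\omega\mid x,t)=\mathsf n_\Gamma(G)/\{2\omega\,\mathsf n_I(G)\}$, exactly as in this procedure. Given an exceedance, $\log(Y/\omega)$ is exponential with rate $e^{\epsilon(t)\zeta(x)}$, and $|\zeta(x)|\le4\log n\le M$. With an unlimited supply of copies, the total variation error over the whole sample would thus be at most $nP(|G|>\log n)+Cne^{-M}\to0$.

The expected number of copies required is $nh^q/\omega\le\bar p\,n^{-\eta}=o(N)$. Hence $N$ copies suffice with probability tending to one.

By Lemma 3, the null and alternative mixtures have total variation tending to zero. This proves the claim for $R_n^\omega$. When $\omega=1$, the responses below one are independent uniform variables under every distribution constructed. They can be generated as well, which proves the claim for $R_n$. ∎

### Proof of Theorem 4

Under the null, take $\theta=0$ and $P(Y>y\mid x,t)=1/y$ for $y\ge1$. Put $\varepsilon=2c_*r_n$ and $h=1/\lfloor(C\varepsilon)^{-1/s}\rfloor$. For each of the $h^{-q}$ cubes $Q$, take $\theta_1(t)=\varepsilon\varphi((t-t_Q)/h)$ and set the other coefficients to zero. For $C$ large, (C.2) holds, and $\mathcal D(\theta_1)\ge c_*r_n$.

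For $|x_1|\le\log n$, define $z_*$ by $e^{-\rho z_*}=8\varepsilon(1+|x_1|)/\rho$. Give $\log Y$ hazard one on $[0,z_*]$ and hazard $\alpha$ afterwards. Then $c_0=e^{(\alpha-1)z_*}=1+o(1)$ uniformly. The difference $\mathcal L(e^z)-c_0$ vanishes for $z\ge z_*$. For $0\le z\le z_*$, using $|\alpha-1|\le2\varepsilon|x_1|$, we have
$$
|\mathcal L(e^z)-c_0|\le2|\alpha-1|(z_*-z)\le\frac{4\varepsilon|x_1|}{\rho}e^{\rho(z_*-z)}\le\tfrac12e^{-\rho z}\le e^{-\rho\alpha z}.
$$
For $|x_1|>\log n$, take $\mathcal L=1$ on $y\ge1$. Thus (C.3) holds. The sample meets the latter set with probability $o(1)$, so in bounding total variation we may use the null distribution there.

The $\chi^2$ divergence of the exponential distribution with rate $\alpha$ from that with rate one is $(\alpha-1)^2/(2\alpha-1)$. One observation therefore has divergence at most $Ch^q\varepsilon^{2+1/\rho}$. The perturbations for different cubes have disjoint supports. Hence the uniform mixture of the alternatives has $\chi^2$ divergence from the null at most
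$$
h^q\exp(Cnh^q\varepsilon^{2+1/\rho})\le h^q\exp\big(Cc_*^{2+1/\rho+q/s}\log n\big).
$$
Since $h^q\le n^{-c}$, this tends to zero for small $c_*$. ∎
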